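\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assN}{Assumption N}
\newtheorem*{assH}{Assumption H}
\newcommand{\He}{\mathit{He}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp Instrument-Strength Boundaries for\\ Gaussian Dynamic Panel Threshold Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how strong the instruments must be for the threshold of a short dynamic panel to be estimable from moment restrictions. We study generic stationary Gaussian designs. The threshold variable is an autoregression whose coefficient $\rho$ lies below a constant, its slope and the intercept switch by amounts of order $a$, and at least six periods are observed. With the usual linear lagged instruments, the location of a jump can be estimated consistently, in a locally uniform sense, if and only if $na^4\rho^{28}\to\infty$, provided that the parameter space contains an explicit mirror image of the true value. The exponent is $18$ at a kink, and $10$ if continuity is imposed. When the threshold variable is treated as endogenous and all functions of the admissible lags may be used, the three boundaries become $na^2\rho^{10}$, $na^2\rho^{8}$ and $na^2\rho^{6}$. A jump thus needs stronger instruments than a kink, and it can be inestimable although the Jacobian is strong. The mirror image also yields a sequence of point-identified five-period models, with uniformly nonsingular Jacobians, along which the grid bootstrap has arbitrarily low coverage. The uniform validity theorem of Gong and Seo (2022) therefore needs an additional condition.

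\medskip
KEYWORDS: Dynamic Panel Threshold; Weak Instruments; Global Identification; Lower Bound; Hermite Polynomials; Grid Bootstrap.

JEL: C12, C23, C24, C26
\end{abstract}

\section{Introduction}

Panel threshold models let a regression change when an observed variable crosses an unknown level, and they are a standard tool in work on investment, debt and growth. Hansen (1999a) treated the static model. Seo and Shin (2016) allowed for lagged outcomes and an endogenous threshold variable by adapting the generalized method of moments (GMM) estimator of Arellano and Bond (1991). Seo, Kim and Kim (2019) gave a version that imposes continuity. The instruments are typically lagged levels of the outcome and the regressors, entered linearly.

Gong and Seo (2022) studied this estimator when it is unknown whether the regression has a kink or a jump.\footnote{Section and theorem numbers refer to the arXiv version whose Appendix I treats uniformity.} They found that the threshold estimator slows from the rate $n^{1/2}$ at a jump to $n^{1/4}$ at a kink, and they proposed bootstraps that work in both cases. Their uniformity theorem for the grid bootstrap keeps both the threshold effect and the smallest singular value of a derivative matrix away from zero. They leave open which primitive conditions deliver their assumptions. We ask how far these two requirements can be relaxed by any method.

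We answer this question for stationary versions of the Gaussian designs in their simulations. The threshold variable has autocorrelation $\rho$, and its slope and the intercept switch by amounts of order $a$. Suppose that $\rho$ is below a constant, that $T\geq6$, and that a generic nondegeneracy condition holds. At a jump, suppose also that the parameter space contains a mirror image of the true value, given in closed form below. Then the threshold can be estimated consistently from the moment restrictions, in a locally uniform sense, if and only if the relevant entry of Table \ref{tab} diverges. Necessity holds for all estimators, and GMM attains each boundary.

\begin{table}[ht]
\centering
\caption{The quantity that must diverge (Theorem \ref{thm:main}). The second row treats the threshold variable as endogenous, so that lags of order two and higher are admissible.}
\label{tab}
\begin{tabular}{lccc}
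\toprule
Instruments & Kink, imposed & Kink, not imposed & Jump\\
\midrule
Linear in the lags & $na^4\rho^{10}$ & $na^4\rho^{18}$ & $na^4\rho^{28}$\\
All functions of the lags & $na^2\rho^{6}$ & $na^2\rho^{8}$ & $na^2\rho^{10}$\\
\bottomrule
\end{tabular}
\end{table}

The table has three implications. First, the usual measures of strength are misleading. The first stage of the differenced threshold variable on its second lag has a concentration parameter of order $n\rho^2$. It can grow like $n^{13/14}$ while a jump of fixed size remains inestimable with linear instruments. Even a strong Jacobian of the nonlinear moments is not enough. Second, a jump needs stronger instruments than a kink, which reverses the ranking suggested by the convergence rates. Third, the size of the effect enters the first row to the fourth power, because lagged outcomes detect the nonlinearity only through the nonlinearity they already contain. For every fixed $\rho\in(0,1)$, effects of order $o(n^{-1/4})$ cannot be told apart from linearity by these moment restrictions.

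The mirror image also bears on the bootstrap. We construct a sequence of point-identified models, within the class over which Gong and Seo state their uniformity theorem, along which the grid bootstrap has arbitrarily small coverage. The step that fails in their proof infers global identification from a rank condition at the true value. Their pointwise theorems are not contradicted.

Weak instruments have been studied since Staiger and Stock (1997), Dufour (1997) and Stock and Wright (2000), and in linear dynamic panels since Blundell and Bond (1998). The closest work we know is by Han, Lane and Sokullu (2026), who obtain minimax rates for nonparametric instrumental variable regression when the singular values share a vanishing factor. They also record that a Gaussian first stage has singular values $\rho^k$. This classical fact underlies the second row of Table \ref{tab}. They do not study thresholds or lagged outcomes as instruments. Dom\'inguez and Lobato (2004) showed that finitely many instruments can lose global identification, and our first row measures such a loss.

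For exogenous regressors, Hidalgo, Lee and Seo (2019) and Hidalgo, Lee, Lee and Seo (2022) give rates and lower bounds under unknown continuity. Karavias and Sarafidis (2026) dispense with instruments in dynamic panels under strict exogeneity. Yu and Phillips (2018) and Yu, Liao and Phillips (2019) locate an endogenous jump without instruments when the conditional mean of the error is smooth. Our lower bounds concern the moment restrictions alone and impose no such smoothness. Our proofs borrow two known ideas. Recovering a discontinuity from a few expansion coefficients is a confluent Prony problem, as in Batenkov and Yomdin (2013). Lower bounds by moment matching are familiar from mixture models, as in Heinrich and Kahn (2018).

Section \ref{sec:model} introduces the designs and measures their identification strength. Section \ref{sec:asym} derives the boundaries, Section \ref{sec:boot} gives the bootstrap example, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

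\section{Gaussian Dynamic Panel Threshold Model}
\label{sec:model}

We observe $n$ independent copies of $(y_t,q_t)_{t=1}^T$, with $T\geq3$ fixed, and suppress the individual index. The model is
\begin{equation}
\label{eq:model}
y_t=\lambda y_{t-1}+m_\theta(q_t)+\eta+\epsilon_t,\qquad
m_\theta(q)=\beta q+(\delta_1+\delta_3q)1\{q>\gamma\}.
\end{equation}
Here $\theta=(\lambda,\beta,\delta_1,\delta_3,\gamma)\in\Theta=[-R,R]^4\times\Gamma$, and $\Gamma$ is a compact interval. The jump is $\kappa=\delta_1+\delta_3\gamma$. This is the specification of Gong and Seo's uniformity theorem, with regressors $(y_{t-1},q_t)$. Our lower bounds carry over to any larger model that nests it.

Let $\iota=0$ if $q_t$ is treated as endogenous, and $\iota=1$ if $q_{t-1}$ is accepted as an instrument. The differenced residuals, the instruments and the moment function are
\begin{gather*}
r_t(\theta)=\Delta y_t-\lambda\Delta y_{t-1}-\Delta m_\theta(q_t),\qquad
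z_t=(y_1,\dots,y_{t-2},q_1,\dots,q_{t-2+\iota})',\\
g(\theta)=(z_3'r_3(\theta),\dots,z_T'r_T(\theta))'.
\end{gather*}
We write $g_0(\theta)=Eg(\theta)$, and $\bar g_n(\theta)$ for the sample mean.

\begin{assN}
The variables $u_t,v_t\sim N(0,1)$, $t\in\mathbb Z$, and $\eta\sim N(0,\sigma_\eta^2)$ are independent. The process $(y_t,q_t)$ is the stationary solution of \eqref{eq:model} at $\theta_0$ with
\[
q_t=\rho q_{t-1}+\sqrt{1-\rho^2}\,u_t,\qquad \epsilon_t=\pi u_{t+\iota}+\sigma v_t,\qquad
(\delta_{10},\delta_{30})=a(\bar\delta_1,\bar\delta_3).
\]
Here $0<|\lambda_0|<1$, $\sigma>0$ and $\sigma_\eta\geq0$. Only $\rho\in(0,1)$ and $a\in(0,1]$ may vary with $n$. The bound $R$ is large enough in terms of the other fixed constants.
\end{assN}

Up to the scale of $q_t$ and the initial condition, this family contains the designs of Gong and Seo's Section 5 ($\iota=1$) and Appendix C.3 ($\iota=0$). Put $m_0=m_{\theta_0}$ and $\bar\kappa=\bar\delta_1+\bar\delta_3\gamma_0$. We index three cases by an integer $J$:
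\begin{itemize}
\setlength\itemsep{0pt}
\item $J=3$: $\bar\kappa=0$, and $\Theta$ is restricted to $\kappa=0$;
\item $J=4$: $\bar\kappa=0$, and $\Theta$ is unrestricted;
\item $J=5$: $\bar\kappa\neq0$, and $\Theta$ is unrestricted.
\end{itemize}
Let $\nu_J=2+3+\dots+J$, so that $(\nu_3,\nu_4,\nu_5)=(5,9,14)$.

Let $\varphi$ be the standard normal density, $\He_k$ the monic Hermite polynomials for $\varphi$, and $H_k=\He_k/\sqrt{k!}$. The Hermite coefficients of a function $f$ are $[f]_k=\int fH_k\varphi$. Integration by parts gives
\begin{equation}
\label{eq:herm}
\sqrt{k!}\,[m_\theta]_k=\varphi(\gamma)\{\delta_3\He_{k-2}(\gamma)+\kappa \He_{k-1}(\gamma)\},\qquad k\geq2 .
\end{equation}

\begin{assH}
(i) $\bar\delta_3\He_{k-2}(\gamma_0)+\bar\kappa\He_{k-1}(\gamma_0)\neq0$ for $2\leq k\leq J$.
(ii) $[m_0]_1+\lambda_0^\iota\pi\neq0$ for all $a\in[0,1]$.
(iii) The interior of $\Gamma$ contains $\gamma_0$. If $J=5$, it also contains the mirror location
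\[
\gamma^\dagger=\gamma_0-\frac{2\bar\kappa}{\bar\delta_3+\bar\kappa\gamma_0}.
\]
\end{assH}

Part (i) excludes a null set of parameter values in each case. Part (ii) lets the lags of $q_t$ identify $\lambda$. It holds whenever $\beta_0,\lambda_0>0$ and $\bar\kappa,\bar\delta_3,\pi\geq0$. The next theorem gives the exact order at which the population moments separate $\gamma_0$ from distant thresholds.

\begin{theorem}
\label{thm:id}
Let Assumptions N and H hold. There are positive constants $\rho_0,d_0,c,C$ such that the following hold for all $\rho\in(0,\rho_0]$ and $a\in(0,1]$.

\noindent(i) If $T\geq J+1$, then $\theta_0$ is the only zero of $g_0$ in $\Theta$, and
\[
\|g_0(\theta)\|\geq c\,a^2\rho^{\nu_J}(\gamma-\gamma_0)^2\quad\text{for all }\theta\in\Theta.
\]
(ii) There is $\theta_1\in\Theta$ with $|\gamma_1-\gamma_0|\geq d_0$ and $\|g_0(\theta_1)\|\leq Ca^2\rho^{\nu_J}$. If $T\leq J$, then $g_0(\theta_1)=0$.

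\noindent(iii) If $J=5$ and $T\geq5$, the Jacobian $D_1$ of $g_0$ at $\theta_0$ satisfies $\sigma_{\min}(D_1)\geq c\,a^2\rho^{9}$.
\end{theorem}

Theorem \ref{thm:id} supplies primitive conditions for identification. At a jump, six periods are necessary and sufficient in this setting. With five periods there are at least twelve moments for five parameters and the Jacobian has full rank, yet the moment conditions have a second solution.

The exponents arise as follows. Lags of $q_t$ reveal only the first Hermite coefficient of $\psi=m_0-m_\theta$. Lags of $y_t$ reveal sums of the form $\sum_{k\geq2}[m_0]_k[\psi]_k\rho^{ks}$, up to bounded weights. These sums are quadratic in the threshold effect. Extracting $[\psi]_J$ from them requires inverting a Vandermonde matrix with nodes $\rho^2,\dots,\rho^J$, which costs the product of the nodes. Finally, $J$ is the number of coefficients needed to determine $\gamma$. At a jump, four coefficients determine $m_\theta$ locally. They are shared by exactly one other function, which jumps at $\gamma^\dagger$ in the opposite direction, so a fifth is needed.

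\section{Asymptotic theory}
\label{sec:asym}

A small population criterion does not by itself rule out a better estimator. We therefore consider two statistical models. Each is a set of pairs $(Q,\theta)$, where $Q$ is a law of $(y_t,q_t)_{t=1}^T$ and $\theta\in\Theta$:
\begin{align*}
\text{Model L:}&\quad E_Q\,g(\theta)=0;\\
\text{Model C:}&\quad E_Q[r_t(\theta)\mid (y_s,q_s)_{s=1}^{t-2}]=0,\quad t=3,\dots,T.
\end{align*}
Model L uses the linear instruments. Model C allows all functions of the admissible lags, and we use it only with $\iota=0$. Let $P_n$ be the law under Assumption N with $(a,\rho)=(a_n,\rho_n)$, and let $\chi^2(Q,P)=E_P(dQ/dP-1)^2$.

\begin{definition}
\label{def}
The threshold is estimable in a model if there are estimators $\hat\gamma_n$ with the following property. For every sequence $(Q_n,\theta_n)$ in the model with $n\chi^2(Q_n,P_n)=O(1)$, we have $\hat\gamma_n-\gamma_n\to0$ in probability when the sample is drawn from $Q_n$.
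\end{definition}

This is a mild requirement. It involves only the usual local perturbations of $P_n$, and the estimator may even depend on $P_n$.

\begin{theorem}
\label{thm:main}
Let Assumptions N and H hold. Define
\[
\mu_n=\begin{cases}
na_n^4\rho_n^{2\nu_J}&\text{in Model L, where we assume }T\geq J+1,\\
na_n^2\rho_n^{2J}&\text{in Model C, where we assume }\iota=0\text{ and }T\geq4.
\end{cases}
\]
There are positive constants $\rho_0,d_0,C$ such that the following hold in either model whenever $\rho_n\leq\rho_0$.

\noindent(i) The model contains a pair $(Q_n,\theta_n)$ with $|\gamma_n-\gamma_0|\geq d_0$ and $n\chi^2(Q_n,P_n)\leq C\mu_n$. The process $(q_t)$ has the same law under $Q_n$ and $P_n$. If $J=5$, the jumps of $\theta_n$ and $\theta_0$ have opposite signs.

\noindent(ii) Let $\hat\gamma$ be the identity-weighted GMM estimator based on $g(\theta)$ in Model L, and on
\[
\tilde g(\theta)=(q_{T-3},H_1(q_{T-2}),\dots,H_J(q_{T-2}))'\,r_T(\theta)
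\]
in Model C. Then $E(\hat\gamma-\gamma_0)^2\leq C\mu_n^{-1/2}$ under $P_n$.

\noindent(iii) The threshold is estimable if and only if $\mu_n\to\infty$. In that case the estimator in (ii) has the property in Definition \ref{def}.
\end{theorem}

For fixed $(a,\rho)$, part (ii) gives the rate $n^{1/4}$ that Gong and Seo obtain at a kink. It is not the sharp rate in the other two cases. Its role is to locate the boundary in (iii), which is sharp in all three.

For fixed $\rho\leq\rho_0$, the theorem says how fast the threshold effect may diminish, in the sense of Hansen (2000). Linear instruments require $n^{1/4}a_n\to\infty$, while a few polynomial instruments require only $n^{1/2}a_n\to\infty$.

Next take a jump with $a=1$ and $\rho_n=n^{-b}$, where $1/28<b<1/18$. Theorem \ref{thm:id}(iii) gives $\sqrt n\,\sigma_{\min}(D_1)\to\infty$, the usual criterion for ruling out weak local identification. The threshold is nevertheless not estimable in Model L.

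\subsection{Confidence sets and the sign of the jump}

If $\mu_n\to0$, the two laws of the sample in Theorem \ref{thm:main}(i) are at total variation distance at most $(e^{C\mu_n}-1)^{1/2}\to0$. Suppose that a confidence set has asymptotic coverage at least $1-\tau$ under both. Under $P_n$ it then contains both thresholds, and so has diameter at least $d_0$, with probability at least $1-2\tau-o(1)$. No choice of bootstrap can avoid this. At a jump, the two error probabilities of any test of the sign of the jump add up to $1+o(1)$.

\subsection{Arbitrary persistence}

We have not computed $\rho_0$, and we do not claim that it covers the value $0.7$ in Gong and Seo's simulations. Two obstructions hold for every $\rho$.

\begin{theorem}
\label{thm:all}
Let Assumption N hold, with any fixed $\rho\in(0,1)$ and with $\Theta$ unrestricted.

\noindent(i) For all small $a$, Model L contains a pair $(Q,\theta)$ with $\delta_1=\delta_3=0$ and $\chi^2(Q,P)\leq Ca^4$, where $P$ is the law under Assumption N. Hence, if $a_n=o(n^{-1/4})$, a test of linearity with asymptotic size $\tau$ in Model L has power at most $\tau+o(1)$ under $P_n$.

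\noindent(ii) If $\bar\kappa=0$ and $\gamma_0=0$, then $g_0$ vanishes on a line segment through $\theta_0$ along which the jump $\kappa$ varies.
\end{theorem}

By part (ii), linear instruments cannot distinguish a kink at the mean of the threshold variable from a jump, however long the panel. The threshold in Gong and Seo's simulations lies about $0.18$ stationary standard deviations from that mean.

\section{Bootstrap}
\label{sec:boot}

We recall the grid bootstrap of Gong and Seo, which adapts that of Hansen (1999b). Write $\theta=(\alpha,\gamma)$, and let $g_i(\theta)$ be the moment function of individual $i$. The first-step estimator $\hat\theta_{(1)}$ minimizes $\|\bar g_n(\theta)\|$, and $W_n$ is the inverse sample covariance matrix of $g_i(\hat\theta_{(1)})$. The estimator $\hat\theta$ minimizes $\hat Q_n=\bar g_n'W_n\bar g_n$, and $\hat\alpha(\gamma)$ minimizes it for given $\gamma$. The test statistic is
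\[
\mathcal D_n(\gamma)=n\{\hat Q_n(\hat\alpha(\gamma),\gamma)-\hat Q_n(\hat\theta)\}.
\]
To test $\gamma$, put $\theta^*=(\hat\alpha(\gamma),\gamma)$, draw indices $i^*$ with replacement, and form
\[
g_i^*(\theta)=g_{i^*}(\theta)-g_{i^*}(\theta^*)+g_{i^*}(\hat\theta)-\bar g_n(\hat\theta).
\]
Repeating both steps with $g_i^*$ gives $W_n^*$, $\hat Q_n^*$ and $\mathcal D_n^*(\gamma)$. The set $CI^{grid}_{n,1-\tau}$ consists of all $\gamma\in\Gamma$ for which $\mathcal D_n(\gamma)$ does not exceed the conditional $1-\tau$ quantile of $\mathcal D_n^*(\gamma)$.

Their Theorem I.1 states that the coverage tends to $1-\tau$ uniformly over a class $\Phi_0$. This class is defined by the following requirements, with arbitrary fixed constants.
\begin{itemize}
\setlength\itemsep{0pt}
\item[(a)] $\kappa^2+\delta_3^2$ is bounded away from zero.
\item[(b)] The singular values of $\Omega=\Var g(\theta)$ and of $[M_0,\widetilde H]$ are bounded away from zero and infinity. Here $[M_0,\kappa\widetilde H]$ is the Jacobian of $g_0$ at the true value.
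\item[(c)] Moments of some order above four are bounded above and below. Near the threshold, the density of $q_t$ is bounded away from zero. This density and the conditional means of $z_t$ given $q_t$ or $q_{t-1}$ are bounded there, with bounded continuous derivatives. Conditional moments of $z_t$ of some order above one are bounded at the threshold.
\item[(d)] The primitive variables have a joint density in a set of continuous densities that is compact in the supremum norm.\footnote{We read (d) as a condition on $(\eta,y_0,(q_t,\epsilon_t)_{t=1}^T)$. The instruments and regressors are functions of these variables, so a vector that also lists them has no density.}
\end{itemize}

\begin{theorem}
\label{thm:boot}
Let $\tau,\varepsilon\in(0,1)$, $T=5$ and $\iota=0$. There are a parameter space $\Theta$, an interior value $\theta_1$ with a nonzero jump, and a sequence of data generating processes \eqref{eq:model} with true value $\theta_1$, such that the following hold.

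\noindent(i) Every process satisfies (a)--(d), with constants that do not depend on $n$. Under each of them, $\theta_1$ is the only solution of the moment conditions in $\Theta$.

\noindent(ii) Along the sequence, $\limsup_{n\to\infty}P(\gamma_1\in CI^{grid}_{n,1-\tau})\leq\varepsilon$.
\end{theorem}

Theorem I.1 therefore does not hold as stated, even if each model in $\Phi_0$ is required to be point identified. In the example, $q_t$ is a Gaussian autoregression and the error is a polynomial in $q_t$ plus Gaussian noise. The moment conditions are almost satisfied at a mirror value whose residuals are much smaller than the true errors. Both GMM steps usually select that value. The weight matrix is then far too large for the noise at the true threshold. The bootstrap does not reproduce this, because it resamples the small residuals of the unrestricted fit.

\section{Conclusion}
\label{sec:conc}

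For generic stationary Gaussian designs with sufficiently small autocorrelation, we have found the exact instrument strength at which a dynamic panel threshold becomes estimable from moment restrictions. The requirement is far more demanding than in a linear model. It is most demanding at a jump whose mirror image lies in the parameter space, and the same mirror image can invalidate the grid bootstrap.

The results suggest adding low-order polynomials of the lagged threshold variable to the instruments, and inspecting the GMM criterion for a second minimum with the opposite jump. Sharp boundaries for $\rho$ near one and for self-exciting models remain open.

\section*{References}
{\small
\begin{list}{}{\setlength\leftmargin{1.5em}\setlength\itemindent{-1.5em}\setlength\itemsep{0pt}}
\item Arellano, M. and Bond, S. (1991). Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations. \emph{Review of Economic Studies}, 58.
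\item Batenkov, D. and Yomdin, Y. (2013). On the accuracy of solving confluent Prony systems. \emph{SIAM Journal on Applied Mathematics}, 73.
\item Blundell, R. and Bond, S. (1998). Initial conditions and moment restrictions in dynamic panel data models. \emph{Journal of Econometrics}, 87.
\item Dom\'inguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica}, 72.
\item Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica}, 65.
\item Gong, W. and Seo, M. H. (2022). Bootstraps for dynamic panel threshold models. arXiv:2211.04027.
\item Han, S., Lane, S. and Sokullu, S. (2026). Weak identification in nonparametric instrumental variables models. arXiv:2612.39251.
\item Hansen, B. E. (1999a). Threshold effects in non-dynamic panels: Estimation, testing, and inference. \emph{Journal of Econometrics}, 93.
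\item Hansen, B. E. (1999b). The grid bootstrap and the autoregressive model. \emph{Review of Economics and Statistics}, 81.
\item Hansen, B. E. (2000). Sample splitting and threshold estimation. \emph{Econometrica}, 68.
\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46.
\item Hidalgo, J., Lee, H., Lee, J. and Seo, M. H. (2022). Minimax risk in estimating kink threshold and testing continuity. arXiv:2203.00349.
\item Hidalgo, J., Lee, J. and Seo, M. H. (2019). Robust inference for threshold regression models. \emph{Journal of Econometrics}, 210.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Karavias, Y. and Sarafidis, V. (2026). Bias-corrected estimation and inference in dynamic panel threshold models. arXiv:2612.30555.
\item Seo, M. H., Kim, S. and Kim, Y.-J. (2019). Estimation of dynamic panel threshold model using Stata. \emph{Stata Journal}, 19.
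\item Seo, M. H. and Shin, Y. (2016). Dynamic panels with threshold effect and endogeneity. \emph{Journal of Econometrics}, 195.
\item Staiger, D. and Stock, J. H. (1997). Instrumental variables regression with weak instruments. \emph{Econometrica}, 65.
\item Stock, J. H. and Wright, J. H. (2000). GMM with weak identification. \emph{Econometrica}, 68.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Yu, P., Liao, Q. and Phillips, P. C. B. (2019). Inference and specification testing in threshold regression with endogeneity. Cowles Foundation Discussion Paper 2209.
\item Yu, P. and Phillips, P. C. B. (2018). Threshold regression with endogeneity. \emph{Journal of Econometrics}, 203.
\end{list}}

\appendix
\numberwithin{equation}{section}

\paragraph{Additional notation.}
The positive constants $c$ and $C$ may change from line to line and do not depend on $(n,a,\rho,\theta)$. The constant $\rho_0\leq1/2$ is decreased finitely many times. We write $\vartheta=(\delta_1,\delta_3,\gamma)$, and $\|f\|_p$ for the norm of $L^p(\varphi)$. We use Mehler's formula and the hypercontractive bound (Janson, 1997, Chapters 4 and 5):
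\[
E[H_k(q_t)\mid q_s]=\rho^{k|t-s|}H_k(q_s),\qquad \|H_k\|_4\leq3^{k/2}.
\]
It is convenient to allow the stationary process
\begin{equation}
\label{eq:rf}
y_t=\lambda_0y_{t-1}+m(q_t)+\eta+\pi u_{t+\iota}+\sigma v_t \tag{$*$}
\end{equation}
with a general $m\in L^4(\varphi)$. Unless stated otherwise, $m=m_0$. For a candidate $\theta$, define
\[
\ell=\lambda_0-\lambda,\qquad\psi=m-m_\theta,\qquad
\omega_k=\frac{1-\rho^k}{1-\lambda_0\rho^k},\qquad b_k=\omega_k[m]_k,\qquad
S_s=\sum_{k\geq2}b_k[\psi]_k\rho^{ks},
\]
and $\Psi=\max_{2\leq k\leq J}|[\psi]_k|$. When $m=m_0$, we have $\sum_{k\geq2}b_k^2\leq Ca^2$, and Assumption H(i) gives $|b_j|\geq ca$ for $2\leq j\leq J$.

Each coordinate of $g(\theta)$ and $\tilde g(\theta)$ is a finite sum, with bounded coefficients, of fixed functions and of fixed functions times $1\{q_t>\gamma\}$. These classes and their pairwise products therefore have polynomial uniform covering numbers. We use three consequences from van der Vaart and Wellner (1996). First, $E\sup_\theta\|\bar g_n-g_0\|\leq Cn^{-1/2}$, where $C$ depends on the law only through the $L^2$ norm of the envelope, and likewise for $\tilde g$ (Theorem 2.14.1). Second, for a fixed law, $\sqrt n(\bar g_n-g_0)$ is stochastically equicontinuous in $\theta$ (Theorem 2.5.2 and the $L^2$ continuity of $g$). Third, for a fixed law, sample and bootstrap first and second moments converge uniformly in the parameters (Theorem 2.4.3 and Lemma 3.6.16).

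\section{Proofs for Sections \ref{sec:model} and \ref{sec:asym}}

\subsection{Proof of Theorem \ref{thm:id}}

\paragraph{Part (i).}
Since $T-2\geq J-1$, Lemma \ref{lem:mom} bounds $|S_1|,\dots,|S_{J-1}|$ by $C\|g_0(\theta)\|$. Lemma \ref{lem:van} with $M=J$ and Lemma \ref{lem:prony} then give
\[
\Psi\leq Ca^{-1}\rho^{-\nu_J}\|g_0(\theta)\|+C\sum_{k>J}\rho^{k-J}C^k\Psi .
\]
The last term is at most $\Psi/2$ for small $\rho_0$. Hence
\[
\|g_0(\theta)\|\geq ca\rho^{\nu_J}\Psi\geq ca^2\rho^{\nu_J}(\gamma-\gamma_0)^2,
\]
again by Lemma \ref{lem:prony}. If $g_0(\theta)=0$, then $\gamma=\gamma_0$ and $\ell=[\psi]_1=\Psi=0$. By Lemma \ref{lem:prony}, $\psi$ is constant almost everywhere. Below $\gamma_0$ it equals $(\beta_0-\beta)q$, so the constant is zero and $\theta=\theta_0$.

\paragraph{Part (ii).}
Take $\theta_1$ from Lemma \ref{lem:rival}, so that $\ell=[\psi]_1=0$ and $S_1=\dots=S_{J-2}=0$. By Lemma \ref{lem:mom}, each coordinate of $g_0(\theta_1)$ is either $0$ or $-S_s$ with $s\leq T-2$. This settles the case $T\leq J$.

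In general, divide $x^{s-1}$ by $\prod_{i=2}^{J-1}(x-\rho^i)$. The quotient $U_s$ is bounded by $C$ on $[0,1]$ for $s\leq T-2$. The remainder has degree at most $J-3$, so its contribution to $S_s$ is a linear combination of $S_1,\dots,S_{J-2}$ and vanishes. Therefore
\[
|S_s|=\Bigl|\sum_{k\geq J}b_k[\psi]_k\,\rho^kU_s(\rho^k)\prod_{i=2}^{J-1}(\rho^k-\rho^i)\Bigr|
\leq C\rho^{\nu_J}\sum_{k\geq J}|b_k[\psi]_k|\leq Ca^2\rho^{\nu_J}.
\]
The last step uses the Cauchy--Schwarz inequality and $\|\psi\|_2\leq Ca$.

\paragraph{Part (iii).}
Let a dot denote the derivative at $\theta_0$ in a direction $\dot\theta$. The function $F^4$ of Lemma \ref{lem:van} at amplitude $a$ equals $a$ times the same function at amplitude one, evaluated at $(\delta_1/a,\delta_3/a,\gamma)$. Lemmas \ref{lem:rival}, \ref{lem:van} and \ref{lem:mom} give in turn
\[
|\dot\delta_1|+|\dot\delta_3|+a|\dot\gamma|\leq C\|\dot F^4\|\leq Ca^{-1}\rho^{-9}\max_{s\leq3}|\dot S_s|\leq Ca^{-1}\rho^{-9}\|D_1\dot\theta\|.
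\]
Lemma \ref{lem:mom} also bounds $|\dot\lambda|$ by $C\|D_1\dot\theta\|$, and the derivative of $[m_\theta]_1$ by $C\rho^{-1}\|D_1\dot\theta\|$. Since $[m_\theta]_1=\beta+\kappa\varphi(\gamma)+\delta_3\int_\gamma^\infty\varphi$, that derivative differs from $\dot\beta$ by at most $C(|\dot\delta_1|+|\dot\delta_3|+a|\dot\gamma|)$. Thus $\|\dot\theta\|\leq Ca^{-2}\rho^{-9}\|D_1\dot\theta\|$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Part (i), Model L.}
Apply Lemma \ref{lem:tilt} to the value $\theta_1$ above, for which $\max_{s\leq T-2}|S_s|\leq Ca^2\rho^{\nu_J}$. The sign of its jump is given by Lemma \ref{lem:rival}.

\paragraph{Part (i), Model C.}
Take $\theta^\dagger$ from Lemma \ref{lem:rival}, put $\psi=m_0-m_{\theta^\dagger}$, and let
\[
\bar\psi(x)=E[\psi(q_t)\mid q_{t-1}=x]-[\psi]_0=\sum_{k\geq J}[\psi]_k\rho^kH_k(x).
\]
Let $Q$ be the law of the data when $v_t$ is replaced by $v_t-\bar\psi(q_{t-1})/\sigma$ for $1\leq t\leq T$. The resulting data satisfy \eqref{eq:model} with parameter $\theta^\dagger$, fixed effect $\eta+[\psi]_0$ and error
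\[
\pi u_t+\sigma v_t+\psi(q_t)-[\psi]_0-\bar\psi(q_{t-1}).
\]
This error has mean zero given $\eta$ and all variables dated before $t$. Hence $(Q,\theta^\dagger)$ belongs to Model C.

Conditionally on $\eta$, $(u_t)$ and $(v_t)_{t\leq0}$, the change is a Gaussian mean shift. Passing to the observed variables cannot increase the divergence, so
\[
\chi^2(Q,P_n)\leq Ee^X-1\leq E[Xe^X]\leq(EX^2)^{1/2}(Ee^{2X})^{1/2},\qquad X=\sigma^{-2}\sum_{t=1}^T\bar\psi(q_{t-1})^2 .
\]
From $|\psi(x)|\leq Ca(1+|x|)$ we get $|\bar\psi(x)|\leq C(1+\rho|x|)$. By H\"older's inequality, $Ee^{2X}\leq E\exp\{2T\bar\psi(q_0)^2/\sigma^2\}\leq C$ for small $\rho_0$. Moreover,
\[
\|\bar\psi\|_4\leq Ca\sum_{k\geq J}(\sqrt3\rho)^k\leq Ca\rho^J.
\]
It follows that $\chi^2(Q,P_n)\leq Ca^2\rho^{2J}$.

\paragraph{Part (ii).}
Let $\tilde g_0=E\tilde g$. The instruments in $\tilde g$ span the variable $w$ in the proof of Lemma \ref{lem:mom}, so $|\ell|\leq C\|\tilde g_0(\theta)\|$. Mehler's formula gives
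\[
E[H_j(q_{T-2})r_T(\theta)]=\ell E[H_j(q_{T-2})\Delta y_{T-1}]-[\psi]_j\rho^j(1-\rho^j).
\]
Thus $\|\tilde g_0(\theta)\|\geq c\rho^J\Psi\geq ca\rho^J(\gamma-\gamma_0)^2$. From here on, write $g$ for $\tilde g$ in Model C. Together with Theorem \ref{thm:id}(i), we have in both models
\begin{equation}
\label{eq:sep}
(\gamma-\gamma_0)^2\leq C\mu_n^{-1/2}\sqrt n\,\|g_0(\theta)\|,\qquad\theta\in\Theta.
\end{equation}
A minimizer $\hat\theta$ of $\|\bar g_n\|$ satisfies $\|g_0(\hat\theta)\|\leq2\sup_\theta\|\bar g_n-g_0\|$. The envelope is bounded in $L^2$ uniformly in $(a,\rho)$, so the maximal inequality proves (ii).

\paragraph{Part (iii).}
Suppose that $n\chi^2(Q_n,P_n)\leq K$. The Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:contig}
Q_n^{\otimes n}(\mathcal A)\leq\{e^KP_n^{\otimes n}(\mathcal A)\}^{1/2}\quad\text{for every event }\mathcal A.
\end{equation}
Let $\mu_n\to\infty$. By (ii) and \eqref{eq:contig}, $\hat\gamma\to\gamma_0$ in probability under $Q_n$. If $(Q_n,\theta_n)$ is in the model, then
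\[
\|g_0(\theta_n)\|=\|E_{P_n}g(\theta_n)-E_{Q_n}g(\theta_n)\|\leq C\chi^2(Q_n,P_n)^{1/2}=O(n^{-1/2}).
\]
So $\gamma_n\to\gamma_0$ by \eqref{eq:sep}, and $\hat\gamma-\gamma_n\to0$.

Conversely, let $\mu_n$ be bounded along a subsequence. Use the pairs from (i) on that subsequence and $(P_n,\theta_0)$ elsewhere. An estimator as in Definition \ref{def} converges to $\gamma_0$ under $P_n$, and hence also under $Q_n$ by \eqref{eq:contig}. This contradicts $|\gamma_n-\gamma_0|\geq d_0$. \qed

\subsection{Proof of Theorem \ref{thm:all}}

For (i), take $\theta=(\lambda_0,[m_0]_1,0,0,\gamma_0)$. Then $\ell=[\psi]_1=0$ and $|S_s|\leq C\sum_{k\geq2}[m_0]_k^2\leq Ca^2$, so Lemma \ref{lem:tilt} applies. If $na_n^4\to0$, the total variation distance between the two laws of the sample tends to zero, which bounds the power.

For (ii), take $\theta=(\lambda_0,\beta_0-\kappa\varphi(0),\kappa,\delta_{30},0)$ with $\kappa$ near zero. Again $\ell=[\psi]_1=0$. By \eqref{eq:herm}, $b_k[\psi]_k$ is a multiple of $\He_{k-2}(0)\He_{k-1}(0)=0$ for every $k\geq2$. All $S_s$ vanish, and $g_0(\theta)=0$ by Lemma \ref{lem:mom}(i). \qed

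\section{Proof for Section \ref{sec:boot}}
\label{app:boot}

We first prove the coverage bound for one fixed law under which the moment conditions have two solutions. We then perturb that law to remove the second solution.

\subsection{The design}
\label{app:design}

Take $T=5$, $\iota=\pi=0$, $a=\sigma_\eta=\beta_0=1$, $\lambda_0=1/2$, $(\bar\delta_1,\bar\delta_3,\gamma_0)=(1,2,0)$ and $\Gamma=[-2,2]$. The numbers in Assumption H(i) are $2,-1,-2,3$, and $\gamma^\dagger=-1$. So Assumption H holds with $J=5$.

Let $\theta_1$ be as in Lemma \ref{lem:rival}, and put $f^\circ=m_0-m_{\theta_1}$. As $\rho\to0$ we have $\theta_1\to\theta^\dagger$, and so $[f^\circ]_k\to0$ for $k=2,3,4$. Fix $\rho$ so small that Lemmas \ref{lem:mom} and \ref{lem:rival} apply and $[m_0]_k+[f^\circ]_k\neq0$ for $k=2,3,4$. This choice does not depend on $\sigma\in(0,1]$. Below, $c$ and $C$ may depend on $\rho$. They do not depend on $\sigma$ or on the function $f$ chosen next.

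Consider the smooth map from $L^4(\varphi)$ to $\mathbb R^4$ given by
\[
f\mapsto\Bigl([f]_1,\ \Bigl(\sum_{k\geq2}\omega_k([m_{\theta_1}]_k+[f]_k)[f]_k\rho^{ks}\Bigr)_{s=1}^3\Bigr).
\]
It vanishes at $f^\circ$. Its derivative there along $H_1,\dots,H_4$ is block diagonal. The blocks are $1$ and the matrix with entries $\omega_k([m_0]_k+[f^\circ]_k)\rho^{ks}$, $k=2,3,4$, which is an invertible scaled Vandermonde matrix. Polynomials are dense in $L^4(\varphi)$. By the implicit function theorem, a polynomial near $f^\circ$ can be turned into a zero of the map by adding a small combination of $H_1,\dots,H_4$. So the map has polynomial zeros $f$ arbitrarily close to $f^\circ$.

Generate stationary data from \eqref{eq:model} with parameter $\theta_1$ and error
\begin{equation}
\label{eq:err}
\epsilon_t=f(q_t)+\sigma v_t.
\end{equation}
This is \eqref{eq:rf} with $m=m_{\theta_1}+f$, and $g_0(\theta_1)=0$ by Lemma \ref{lem:mom}. By the same lemma, the zeros of $g_0$ are the solutions of $\ell=[\psi]_1=0$ and $F^4=0$. The series for $F^4$ in Lemma \ref{lem:van} shows that $F^4$, as a $C^1$ function of $\vartheta$, depends continuously on $m\in L^2(\varphi)$ near $m_0$. By Lemma \ref{lem:rival} and the stability property used in its proof, $g_0$ has exactly two zeros when $f$ is close to $f^\circ$. They are $\theta_1$ and a point $\theta_2$ that tends to $\theta_0$ as $f\to f^\circ$. The Jacobian of $F^4$ is nonsingular at both. As in the proof of Theorem \ref{thm:id}(iii), the Jacobian of $g_0$ at $\theta_1$ has full rank.

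Given a small $\sigma$, choose $f$ so close to $f^\circ$ that $\|m-m_{\theta_2}\|_4\leq\sigma$. Let $\Omega(\theta)=\Var g(\theta)$, which is continuous in $\theta$. We have $r_t(\theta_2)=\sigma\Delta v_t+\Delta(m-m_{\theta_2})(q_t)$, and the fourth moments of $z_t$ are bounded by $C$. Together with Lemma \ref{lem:var}, this gives
\begin{equation}
\label{eq:omega}
\Omega(\theta_2)\preceq C\sigma^2I,\qquad \Omega(\theta)\succeq c\sigma^2I\quad\text{for all }\theta\in\Theta.
\end{equation}

\subsection{The sample statistic}

Let $\Lambda(\theta)=q_1r_3(\theta)-q_2r_4(\theta)$. By stationarity, $E\Lambda(\theta)=0$ for every $\theta$. Its sample mean satisfies $\bar\Lambda_n(\theta)^2\leq2\|\bar g_n(\theta)\|^2$. Conditioning on $(q_s)_{s\leq3}$ and $(v_s)$ gives
\[
\Var\Lambda(\theta_1)\geq E[q_2^2\Var(f(q_4)\mid q_3)]\geq c,
\]
because $f$ is close in $L^4(\varphi)$ to the nonconstant function $f^\circ$. Define the event
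\[
\mathcal E_n=\{n\bar\Lambda_n(\theta_1)^2\geq\sigma^{1/2},\ n\|\bar g_n(\theta_2)\|^2\leq\sigma\}.
\]
The central limit theorem, Markov's inequality and \eqref{eq:omega} give $\liminf_nP(\mathcal E_n)\geq1-C\sigma^{1/4}$.

Let $\theta^*=(\hat\alpha(\gamma_1),\gamma_1)$. By \eqref{eq:omega}, the eigenvalues of $W_n$ are bounded away from zero and infinity in probability. Comparison with $\theta_1$ shows that $\|\bar g_n\|=O_p(n^{-1/2})$ at each of $\hat\theta_{(1)}$, $\hat\theta$ and $\theta^*$. Hence each of them is within $o_p(1)$ of $\{\theta_1,\theta_2\}$. We say that it selects the closer of these two points. Since $\gamma_2\neq\gamma_1$, we have $\theta^*\to\theta_1$ in probability.

The following statements hold on $\mathcal E_n$, outside events of vanishing probability, when $\sigma$ is small. If an estimator $\check\theta$ among the three selects $\theta_1$, stochastic equicontinuity gives $\sqrt n\bar\Lambda_n(\check\theta)=\sqrt n\bar\Lambda_n(\theta_1)+o_p(1)$, and so
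\begin{equation}
\label{eq:big}
n\|\bar g_n(\check\theta)\|^2\geq\sigma^{1/2}/8 .
\end{equation}
Comparison with $\theta_2$ gives $n\|\bar g_n(\hat\theta_{(1)})\|^2\leq\sigma$. Thus $\hat\theta_{(1)}$ selects $\theta_2$, and by \eqref{eq:omega} the eigenvalues of $W_n$ lie in $[c\sigma^{-2},C\sigma^{-2}]$. It follows that $n\hat Q_n(\hat\theta)\leq n\hat Q_n(\theta_2)\leq C\sigma^{-1}$ and $n\|\bar g_n(\hat\theta)\|^2\leq C\sigma$. So $\hat\theta$ also selects $\theta_2$. Applying \eqref{eq:big} to $\theta^*$ yields
\begin{equation}
\label{eq:stat}
\mathcal D_n(\gamma_1)\geq c\sigma^{-3/2}-C\sigma^{-1}.
\end{equation}

\subsection{The bootstrap statistic}

Let $P^*$ and $E^*$ refer to the bootstrap law given the data. We have
\[
\mathcal D_n^*(\gamma_1)\leq n\hat Q_n^*(\theta^*)\leq\|W_n^*\|\,n\|\bar g_n^*(\theta^*)\|^2.
\]
The bootstrap mean of $n\|\bar g_n^*(\theta^*)\|^2$ is the trace of the sample covariance matrix of $g_i(\hat\theta)$. It is at most $C\sigma^2+o_p(1)$ when $\hat\theta$ selects $\theta_2$. The matrix $(W_n^*)^{-1}$ is a bootstrap sample covariance matrix of $g(\theta)-g(\theta')+g(\theta'')$ at some point of $\Theta^3$. Uniform convergence and Lemma \ref{lem:var} give $P^*(\|W_n^*\|>C\sigma^{-2})=o_p(1)$.

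By Markov's inequality, $P^*(\mathcal D_n^*(\gamma_1)>K)\leq C/K+o_p(1)$ on $\mathcal E_n$ for each $K>0$. The critical value is therefore at most $2C/\tau$ there, outside an event of vanishing probability. For small $\sigma$, this is below the right-hand side of \eqref{eq:stat}. Consequently
\begin{equation}
\label{eq:cover}
\limsup_nP(\gamma_1\in CI^{grid}_{n,1-\tau})\leq C\sigma^{1/4}.
\end{equation}
We now fix $\sigma$ with $C\sigma^{1/4}\leq\varepsilon$, together with the corresponding $f$.

\subsection{Point identification and conditions (a)--(d)}

The function $m-m_{\theta_2}$ jumps at $\gamma_1$, so it has infinitely many nonzero Hermite coefficients. Choose $K>\max(1,\deg f)$ with $[m-m_{\theta_2}]_K\neq0$. Add $\zeta H_K(q_1)$ to the first error $\epsilon_1$ in \eqref{eq:err}, where $\zeta>0$, and keep all other primitive variables.

This adds $\zeta\lambda_0^{t-1}H_K(q_1)$ to $y_t$ for $t\geq1$. The moments with instruments $q_s$ are unchanged, so they still force $\ell=[\psi]_1=0$. For such $\theta$, the residuals $r_3,r_4,r_5$ are unchanged, and
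\[
E[y_sr_t(\theta)]=-S_{t-1-s}-\zeta\lambda_0^{s-1}[\psi]_K(1-\rho^K)\rho^{K(t-2)}.
\]
At $\theta_1$ we have $[\psi]_K=[f]_K=0$, so $\theta_1$ remains a solution. At any solution, subtracting the equations for $(s,t)=(1,3)$ and $(2,4)$ gives
\[
\zeta[\psi]_K(1-\rho^K)\rho^K(1-\lambda_0\rho^K)=0.
\]
Thus $[\psi]_K=0$ and $S_1=S_2=S_3=0$. The latter equations leave only $\theta_1$ and $\theta_2$, and the former excludes $\theta_2$.

It remains to check (a)--(d) for $\zeta$ in a small interval $[0,\zeta_0]$. Condition (a) holds because $\theta_1$ has a nonzero jump. Condition (b) holds at $\zeta=0$ by Appendix \ref{app:design}, and for small $\zeta$ by continuity. For (c), all variables are nondegenerate and have moments of every order, and $q_t$ is standard normal. Given $q_t=x$ or $q_{t-1}=x$, each $q_s$ with $s\leq t-2$ is normal with mean proportional to $x$ and variance in $[1-\rho^2,1]$. The conditional means of $z_t$ are thus geometrically weighted sums of Gaussian convolutions of functions of polynomial growth. They are smooth in $x$, and all conditional moments are locally bounded.

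For (d), condition on $\eta$ and $(q_s)_{s\leq0}$. Then $y_0$ is normal with a fixed positive variance and is independent of $(q_t,\epsilon_t)_{t=1}^T$, which has a bounded continuous density. By dominated convergence, the joint density of the primitive variables is continuous. It is the product of $\varphi(\{\epsilon_1-f(q_1)-\zeta H_K(q_1)\}/\sigma)$ and a factor that is free of $\zeta$ and bounded by a constant times $\varphi(q_1)$. Since $H_K\varphi$ is bounded, the density is Lipschitz in $\zeta$ in the supremum norm. The family indexed by $[0,\zeta_0]$ is therefore compact.

By Scheff\'e's lemma, the perturbed law converges in total variation to the unperturbed law as $\zeta\to0$. Choose $\zeta_n\in(0,\zeta_0]$ so that the distance is at most $n^{-2}$. The laws of the samples then differ by at most $1/n$, and \eqref{eq:cover} holds along this sequence. \qed

\section{Auxiliary Lemmas}

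\begin{lemma}
\label{lem:mom}
(i) Under \eqref{eq:rf}, for any $\rho\in(0,1)$ and any instruments $q_s,y_s$ in $z_t$,
\begin{align*}
E[q_sr_t(\theta)]&=\ell E[q_s\Delta y_{t-1}]+[\psi]_1E[q_s\Delta q_t],\\
E[y_sr_t(\theta)]&=\ell E[y_s\Delta y_{t-1}]+[\psi]_1E[y_s\Delta q_t]-S_{t-1-s}.
\end{align*}
Thus $g_0(\theta)=\mathsf M(\ell,[\psi]_1,S_1,\dots,S_{T-2})'$ for a matrix $\mathsf M$ that does not depend on $\theta$.

\noindent(ii) Let $T\geq4$, $\|m\|_2\leq C$, $|[m]_1+\lambda_0^\iota\pi|\geq c$ and $\rho\leq\rho_0$. Then every $x\in\mathbb R^T$ satisfies
\[
|x_1|+\rho|x_2|+\max_{j\geq3}|x_j|\leq C\|\mathsf Mx\|.
\]
The bounds on $x_1$ and $x_2$ use only the rows with instruments $q_s$. The constants can be taken the same for all $\sigma\leq1$.
\end{lemma}

\begin{proof}
We have $r_t(\theta)=\Delta(\pi u_{t+\iota}+\sigma v_t)+\ell\Delta y_{t-1}+\Delta\psi(q_t)$. The first term has mean zero and is independent of $z_t$. For $k\geq2$, $H_k(q_t)$ is orthogonal to $\eta$ and to all $q_s,u_s,v_s$. Solving \eqref{eq:rf} backward and using Mehler's formula gives
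\[
E[y_s\Delta H_k(q_t)]=\sum_{j\geq0}\lambda_0^j[m]_k(\rho^k-1)\rho^{k(t-1-s+j)}=-b_k\rho^{k(t-1-s)}.
\]
Expanding $\psi$ in Hermite polynomials proves (i).

For (ii), use the rows of period $T$. The instrument $w=q_{T-3}-\rho q_{T-2}$ is uncorrelated with $\Delta q_T$, so the corresponding combination of rows of $\mathsf Mx$ is $x_1E[w\Delta y_{T-1}]$. We have $E[wm(q_s)]=[m]_1E[wq_s]$. Both $E[wq_s]$ and $E[wu_s]$ equal $1\{s=T-3\}+O(\rho)$, uniformly in $s$. Hence
\[
E[w\Delta y_{T-1}]=\lambda_0(\lambda_0-1)([m]_1+\lambda_0^\iota\pi)+O(\rho),
\]
and $|x_1|\leq C\|\mathsf Mx\|$.

Let $q_*=q_{T-2+\iota}$ and $\varrho=\rho^{1-\iota}(\rho-1)$. The vector $z_T$ involves $u_s$ only for $s\leq T-2+\iota$, so $E[z_T\Delta q_T]=\varrho E[z_Tq_*]$. The row of $q_*$ gives $|\varrho x_2|\leq C\|\mathsf Mx\|$. The rows of $y_1,\dots,y_{T-2}$ then bound the remaining coordinates.
\end{proof}

\begin{lemma}
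\label{lem:prony}
Under Assumptions N and H, for all $\theta\in\Theta$ and $k\geq2$,
\[
|[m_\theta]_k|+\|\nabla_\theta[m_\theta]_k\|\leq C^k,\qquad |[\psi]_k|\leq C^k\Psi,\qquad \Psi\geq ca(\gamma-\gamma_0)^2 .
\]
\end{lemma}

\begin{proof}
The three-term recursion gives $|H_k(x)|\leq(1+|x|)^k$. Since $\He_k'=k\He_{k-1}$, the derivatives of $\He_k$ of order at most three are bounded by $C^k\sqrt{k!}$ on $\Gamma$. The first claim follows from \eqref{eq:herm}.

Using $\He_{k-1}(x)=x\He_{k-2}(x)-\He_{k-2}'(x)$, rewrite \eqref{eq:herm} as $\sqrt{k!}\,[m_\theta]_k=L_\theta(\He_{k-2})$, where
\begin{equation}
\label{eq:L}
L_\theta(p)=Ap(\gamma)-Bp'(\gamma),\qquad A=\varphi(\gamma)(\delta_3+\kappa\gamma),\qquad B=\varphi(\gamma)\kappa.
\end{equation}
Let $L=L_{\theta_0}-L_\theta$. The polynomials $\He_0,\dots,\He_{J-2}$ form a basis of those of degree at most $J-2$. For such a polynomial $p$, it follows that $|L(p)|\leq C\Psi|p|$, where $|p|$ is its largest absolute coefficient. Moreover, $L$ vanishes on all multiples of the polynomial $\Pi$ of degree $J-1$ given by
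\[
(x-\gamma_0)(x-\gamma),\qquad(x-\gamma_0)(x-\gamma)^2,\qquad(x-\gamma_0)^2(x-\gamma)^2
\]
for $J=3,4,5$, respectively.

The remainder of $\He_{k-2}$ modulo $\Pi$ is its interpolating polynomial at the roots of $\Pi$, counted with multiplicity. The coefficients of its Newton form are divided differences of order at most three at points of $\Gamma$. They are bounded by $C^k\sqrt{k!}$, however close the roots are. This proves the second claim.

Finally, take $p=\Pi/(x-\gamma_0)$. Then $L_\theta(p)=0$, and $L(p)$ equals $A_0(\gamma_0-\gamma)$, $A_0(\gamma_0-\gamma)^2$ or $-B_0(\gamma_0-\gamma)^2$ in the three cases. The relevant factor $A_0$ or $B_0$ is at least $ca$ in absolute value. Since $\Gamma$ is bounded, the third claim follows.
\end{proof}

\begin{lemma}
\label{lem:van}
Let Assumptions N and H hold, with $\rho\leq1/2$ and $2\leq M\leq J$. For $2\leq j\leq M$, define
\[
p_j(x)=\frac{x}{\rho^j}\prod_{2\leq i\leq M,\ i\neq j}\frac{x-\rho^i}{\rho^j-\rho^i}=\sum_{s=1}^{M-1}p_{js}x^s,\qquad
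F_j^M(\vartheta)=\frac1{b_j}\sum_{s=1}^{M-1}p_{js}S_s .
\]
Then $F^M=0$ if and only if $S_1=\dots=S_{M-1}=0$. Moreover, $\|F^M\|\leq Ca^{-1}\rho^{-\nu_M}\max_{s<M}|S_s|$, and
\[
F_j^M=[\psi]_j+\sum_{k>M}\frac{b_k}{b_j}p_j(\rho^k)[\psi]_k,\qquad
\Bigl|\frac{b_k}{b_j}p_j(\rho^k)\Bigr|\leq C\rho^{k-M}.
\]
\end{lemma}

\begin{proof}
We have $\sum_sp_{js}S_s=\sum_{k\geq2}b_k[\psi]_kp_j(\rho^k)$, and $p_j(\rho^k)=1\{k=j\}$ for $2\leq k\leq M$. This gives the series and shows that the matrix $(p_{js})$ is invertible. Since $|\rho^j-\rho^i|\geq\rho^i/2$ for $i\neq j$, we get $|p_{js}|\leq C\rho^{-\nu_M}$. For $k>M$ we also have $|\rho^k-\rho^i|\leq\rho^i$, so $|p_j(\rho^k)|\leq C\rho^{k-j}$. The bounds follow from $|b_j|\geq ca$ and $|b_k|\leq Ca$.
\end{proof}

\begin{lemma}
\label{lem:rival}
Let Assumptions N and H hold, with $\rho\leq\rho_0$. There are $\theta^\dagger,\theta_1\in\Theta$, both with $\ell=[\psi]_1=0$, such that
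\[
[\psi]_2=\dots=[\psi]_{J-1}=0\ \text{ at }\theta^\dagger,\qquad S_1=\dots=S_{J-2}=0\ \text{ at }\theta_1 .
\]
Both satisfy $|\gamma-\gamma_0|\geq d_0$ and $|\psi(x)|\leq Ca(1+|x|)$. If $J=5$, their jumps have the sign of $-\bar\kappa$.

If $J=5$ and $a=1$, then $\vartheta_0$ and $\vartheta_1$ are the only zeros of $F^4$ in $[-R,R]^2\times\Gamma$. Both are interior, the inverse Jacobians there are bounded by $C$, and $\theta_1\to\theta^\dagger$ as $\rho\to0$.
\end{lemma}

\begin{proof}
Given $\vartheta$, we always set $\lambda=\lambda_0$ and choose $\beta$ so that $[\psi]_1=0$. It suffices to treat $a=1$, because multiplying $(\beta-\beta_0,\delta_1,\delta_3)$ by $a$ gives the general case.

By Lemmas \ref{lem:prony} and \ref{lem:van}, $F^{J-1}$ converges in $C^1$ to the map $\vartheta\mapsto([\psi]_j)_{j=2}^{J-1}$ as $\rho\to0$. By \eqref{eq:L}, this limit vanishes if and only if $L_\theta$ and $L_{\theta_0}$ agree on polynomials of degree at most $J-3$.

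If $J\leq4$, fix any $\gamma\in\Gamma\setminus\{\gamma_0\}$. For $J=3$, the limit equation is $A=A_0$, with $B=0$ imposed. For $J=4$, the equations are $A=A_0$ and $A\gamma-B=A_0\gamma_0$. Each system is affine and nonsingular in the free threshold coefficients, and its solution defines $\theta^\dagger$. For small $\rho$, the affine system $F^{J-1}=0$ has a nearby solution, which defines $\theta_1$.

Let $J=5$. The map $\vartheta\mapsto(A,B,\gamma)$ is a diffeomorphism, and $A_0B_0\neq0$. For $A\neq0$, put $\bar x=\gamma-B/A$. Then
\[
L_\theta(1)=A,\qquad L_\theta(x)=A\bar x,\qquad L_\theta(x^2)=A\bar x^2-B^2/A .
\]
The limit equations therefore say that $A=A_0$, $\bar x=\bar x_0$ and $B^2=B_0^2$. They have exactly two solutions, and the Jacobian is nonsingular at both. One is $\vartheta_0$. The other has $B=-B_0$ and $\gamma=\gamma_0-2B_0/A_0=\gamma^\dagger$, and it defines $\theta^\dagger$. Both are interior by Assumption H(iii) and the choice of $R$.

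We conclude by a standard stability property, which follows from the inverse function theorem. Suppose that a $C^1$ map on a compact box has finitely many zeros, all interior and with nonsingular Jacobians. Then any map sufficiently close to it in $C^1$ has exactly one zero near each of them and no others. These zeros and their Jacobians converge as the perturbation vanishes.
\end{proof}

\begin{lemma}
\label{lem:tilt}
Let Assumption N hold with any $\rho\in(0,1)$, and let $P$ be the law of the data. Suppose that $\ell=[\psi]_1=0$ at $\theta$, and that $\bar S=\max_{s\leq T-2}|S_s|$ is below a small constant. Then there is a law $Q$ with $E_Qg(\theta)=0$ and $\chi^2(Q,P)\leq C\bar S^2$, under which $(q_t)$ has the same law as under $P$.
\end{lemma}

\begin{proof}
Reweight the primitive variables by
\[
1+\sum_{l=3}^T\sum_{j=1}^{l-2}x_{jl}\sin v_j\sin v_l ,
\]
and put $x_{jl}=0$ for all other indices. For small $x$, this is a probability density that preserves the law of $(q_t)$. The resulting law $Q$ of the data has $\chi^2(Q,P)\leq\|x\|^2$.

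Since $\ell=0$, the residual $r_t$ equals $\sigma(v_t-v_{t-1})$ plus a term independent of $(v_1,\dots,v_T)$. Likewise, $y_s$ equals $\sigma\sum_{j=1}^s\lambda_0^{s-j}v_j$ plus such a term. Using $E\sin v_j=0$, $E[v_j\sin v_j]=e^{-1/2}$ and Lemma \ref{lem:mom}(i), we obtain
\[
E_Q[q_sr_t]=0,\qquad E_Q[y_sr_t]=-S_{t-1-s}+\frac{\sigma^2}{e}\sum_{j=1}^s\lambda_0^{s-j}(x_{jt}-x_{j,t-1}).
\]
Order the indices first by $t$ and then by $s$. The sums then define a triangular linear map of $x$ with unit diagonal, which depends only on $(T,\lambda_0)$. So all moments can be set to zero with $\|x\|\leq C\bar S$.
\end{proof}

\begin{lemma}
\label{lem:var}
In the design of Appendix \ref{app:design}, if $\sigma$ and $\|m-m_0\|_4$ are small, then
\[
\Var\{g(\theta)-g(\theta')+g(\theta'')\}\succeq c\sigma^2I\quad\text{for all }\theta,\theta',\theta''\in\Theta,
\]
where $c$ does not depend on $\sigma$ or $m$.
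\end{lemma}

\begin{proof}
We first show that $E[z_tz_t']\succeq cI$. By continuity, it suffices to consider $\sigma=0$ and $m=m_0$. Take a nontrivial linear combination of the variables $y_s,q_s$, and let $s$ be the last date that occurs in it. Given $\eta$ and the earlier values of $q$, it equals a constant plus a nontrivial combination of $m_0(q_s)$ and $q_s$. This is not constant, because $m_0$ is not affine.

A linear combination of the coordinates in the lemma has the form $X=\sum_{t=3}^5h_t'z_t\tilde r_t$. Here $\tilde r_t=\sigma\Delta v_t+\tilde\ell\Delta y_{t-1}+\Delta\tilde\psi(q_t)$, with $|\tilde\ell|+\|\tilde\psi\|_4\leq C$. Let $\mathcal G_j$ be generated by $\eta$, the whole process $(q_s)$, and $(v_s)_{s\leq j}$. For $j=3,4,5$, Gaussian integration by parts gives
\[
\xi_j:=E[Xv_j\mid\mathcal G_{j-1}]=E[\partial X/\partial v_j\mid\mathcal G_{j-1}].
\]
The variables $\xi_jv_j$ are orthogonal and centered, and $E[X\xi_jv_j]=E\xi_j^2$. Bessel's inequality yields $\Var X\geq\sum_jE\xi_j^2$.

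In $\partial X/\partial v_j$, the terms with $t<j$ vanish. The term with $t=j$ is $\sigma h_j'z_j$, which is $\mathcal G_{j-1}$-measurable. For $t>j$, the derivatives of $z_t$ and $\tilde r_t$ are constants bounded by $C\sigma$. Hence
\[
(E\xi_j^2)^{1/2}\geq\sigma\Bigl(c\|h_j\|-C\sum_{t>j}\|h_t\|\Bigr).
\]
Backward induction from $j=5$ gives $\sigma\max_j\|h_j\|\leq C(\Var X)^{1/2}$.
\end{proof}

\end{document}
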